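# How Far Does a Little Help Go? Learning Gaussian Multi-Index Models by Querying an Arbitrary Weak Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak language model can shorten the training of a stronger one, but bias–variance bounds explain this only where the teacher is close to the truth. We quantify the help of a teacher that is barely better than the unigram model. In our setting, the next token depends on a $d$-dimensional Gaussian context through a fixed number of hidden linear features and a noise-stable link. The teacher is an arbitrary black box that can be queried on any context, and its cross-entropy beats the unigram model by $\Delta$.

We first show that $\tilde O(1/\Delta)$ examples, independently of $d$, suffice to compress any such teacher in polynomial time to $\mathrm{polylog}(1/\Delta)$ linear features that retain a constant fraction of its gain. Next, suppose the link is nondegenerate with generative exponent $k\ge3$, and $\Delta\ge d^{-k/2}$. Then $\tilde O(d\,\Delta^{-(1-2/k)})$ examples suffice to find features with constant gain, compared with about $d^{k/2}$ for low-degree methods without a teacher. For single-index links and noisy parities, all hidden features are recovered. When token probabilities are bounded below, a low-degree lower bound shows that this exponent is optimal over teachers with a given gain.

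## 1 Introduction

Rawat et al. (2024) found that a small language model can accelerate the pre-training of a larger one. Their method, SALT, consults the small model during an early phase and then trains on the corpus alone. Their risk bounds attribute the benefit to variance reduction, which must outweigh a bias proportional to the total variation distance between the teacher and the truth.

That account concerns the minimizer of the training loss. Much of the cost of training, however, lies in finding useful features. A teacher could help with this search even if its predictions are poor almost everywhere. Analyses of warm starts show such an effect, but they assume that the learner is handed a vector correlated with a hidden feature. An actual teacher has unknown internal structure, and often only its loss is known. This leads to the following question.

> *If all we know about a teacher is its loss, how much training data can it be guaranteed to save an efficient student?*

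We study this question in Gaussian multi-index models, a standard setting for feature learning. There, efficient learning is governed by the generative exponent $k$, and the known threshold without a teacher is $d^{k/2}$ examples (Damian et al., 2024; 2025). Throughout, the link is noise-stable, and $\Delta$ is the teacher's cross-entropy gain over the unigram model. Our contributions are as follows.

(i) **Every teacher can be replaced by a small one.** With $\tilde O(1/\Delta)$ examples and polynomially many teacher queries, we find polylogarithmically many linear features with gain $\Omega(\Delta)$. The number of examples does not depend on $d$ (cf. Sec. 3.1).

(ii) **The teacher's loss alone guarantees a saving.** For nondegenerate links with $k\ge3$, any teacher with $\Delta\ge d^{-k/2}$ lets a polynomial-time student find features with constant gain from
$$
n=\tilde O\big(d\,\Delta^{-(1-2/k)}\big)
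$$
examples. Nondegenerate links include all single-index links, links with a generic leading Hermite tensor, and noisy parities. For $k=10$, a gain of only $1/d$ nats reduces $d^{5}$ examples to about $d^{1.8}$ (cf. Sec. 3.2).

(iii) **The exponent is optimal for low-degree estimators**, provided token probabilities are bounded below (cf. Sec. 3.3).

(iv) **The teacher is needed only early.** It is dropped after the first $\tilde O(1/\Delta)$ examples. For single-index links, first-layer SGD on a two-layer network then reaches constant overlap with the hidden feature within the same budget (cf. Sec. 4).

These results treat one next-token prediction per Gaussian context, and they do not count the cost of training the teacher. Our first stage queries the teacher on noised contexts. It differs from SALT's distillation loss, and Remark 3.9 explains why some such change is needed.

## 2 Background

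**Next-token prediction with hidden features.** A context is $x\sim\mathcal N(0,I_d)$. The next token $y\in[V]$ has probability $p_y(U^\top x)$, where the unknown matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns. We call $p$ the *link*, and we also regard it as a function of $x$. The unigram probabilities are $\pi_y=\mathbb E_x p_y\ge\pi_{\min}>0$.

A model $q$ has risk $R(q)=-\mathbb E\log q_y(x)$ and *gain* $R(\pi)-R(q)$. The gain of a subspace $E$ is the gain of the best model that reads only the projection $\Pi_Ex$.

The learner receives independent examples $(x,y)$ and may evaluate the teacher $q$ anywhere. It knows the link and a lower bound $\Delta\in(0,1/2]$ on the teacher's gain. Running time counts arithmetic operations and teacher queries.

**Hermite expansion.** Let $H_\ell$ be the normalized Hermite tensor, so that $\mathbb E\langle T,H_\ell\rangle^2\le\|T\|_F^2$, with equality for symmetric $T$. Write
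$$
p_y(z)=\pi_y+\sum_{\ell\ge1}\langle T_{y,\ell},H_\ell(z)\rangle .
$$
The *generative exponent* $k$ is the least $\ell$ for which some $T_{y,\ell}$ is nonzero. We write $T[v_1,\dots,v_j]$ for contraction.

If $\Gamma=U^\top\Pi_EU$, the variance of $p$ explained by $E$ is
$$
\mathcal I(\Gamma):=\sum_{y}\sum_{\ell\ge k}\langle T_{y,\ell},\Gamma^{\otimes\ell}T_{y,\ell}\rangle=\sum_y\operatorname{Var}\big(\mathbb E[p_y\mid\Pi_Ex]\big).
$$
This function is continuous and monotone on $0\preceq\Gamma\preceq I$, and $\mathcal I(\Gamma)\le\|\Gamma\|^k$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the gain of $E$ lies between $\mathcal I(\Gamma)/2$ and $\mathcal I(\Gamma)/\pi_{\min}$.

**Gaussian smoothing.** For $f,g:\mathbb R^d\to\mathbb R^V$, put $\langle f,g\rangle=\sum_y\mathbb E_x f_yg_y$ and $\|f\|_2^2=\langle f,f\rangle$. Thus $\|p\|_2\le1$, and $\langle p,g\rangle$ is the mean of $g_y(x)$ over examples. For $0\preceq B\preceq I$, define
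$$
O_Bg(x)=\mathbb E_{\xi\sim\mathcal N(0,I_d)}\;g\big(Bx+(I-B^2)^{1/2}\xi\big).
$$
Let $N_E$ multiply each Hermite component by its degree in the coordinates of $E^\perp$, and let $N=N_{\{0\}}$. Then $e^{-sN_E}=O_B$ with $B=\Pi_E+e^{-s}\Pi_{E^\perp}$. These operators commute for nested subspaces.

**Conventions.** For matrices, $\|\cdot\|$ is the operator norm. Unless declared absolute, constants $c,C$ may depend on the link, and hence on $r,V,k$. They never depend on $d$, $U$, $\Delta$ or the teacher. The notation $\tilde O$ hides polylogarithmic factors.

## 3 Theoretical analysis: What is a teacher's loss worth?

We first compress the teacher (Sec. 3.1), then amplify its gain (Sec. 3.2), and finally prove a matching lower bound (Sec. 3.3). Proofs are deferred to the appendices.

### 3.1 Every teacher can be replaced by a small one

**Assumption 3.1 (Noise stability).** For some $L_0\ge1$ and all $\tau>0$, we have $\|p-e^{-\tau N}p\|_2\le L_0\tau^{1/4}$.

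This holds for Lipschitz links and for links that are constant on each of finitely many polyhedra. The teacher need not be smooth.

**Theorem 3.2 (Teacher compression).** Under Assumption 3.1, each of the following can be done with probability at least $0.99$.

(a) Suppose $|\log q_y(x)|\le M$ for all $x,y$, where $M\ge1$. Let $\varepsilon\le1/2$ and $\Lambda=\log(2rVML_0/\varepsilon)$. From $O(r^3VM^2\Lambda^7/\varepsilon^2)$ examples, one can compute a matrix $0\preceq B\preceq I$ of rank $O(r\Lambda^3)$ such that
$$
R\big(\operatorname{softmax}(O_B\log q)\big)\le R(q)+\varepsilon .
$$
The constants are absolute, and the time is $(dVML_0/\varepsilon)^{O(1)}$.

(b) Let $q$ be any measurable teacher with gain at least $\Delta$. From $O(\Delta^{-1}\log^7(2/\Delta))$ examples, one can compute a subspace $E$ of dimension $O(\log^3(2/\Delta))$ such that
$$
\mathcal I(U^\top\Pi_EU)\ge\pi_{\min}\Delta/16 .
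$$
The time is $C(d/\Delta)^{O(1)}$, with an absolute exponent.

The model in (a) averages the teacher's logits over Gaussian noise and reads the context only through $Bx$.

**Remark 3.3.** Query methods can already reduce the dimension to $\mathrm{poly}(1/\Delta)$ (De et al., 2021; Diakonikolas et al., 2023). That guarantee is vacuous once $\Delta$ falls below a fixed negative power of $d$. Theorem 3.2 makes the dimension polylogarithmic while losing only a constant factor in gain. This is what yields the sharp exponent below.

### 3.2 From a small gain to a constant gain

View $T_{y,k}$ as an $r\times r^{k-1}$ matrix $\mathsf T_y$, and set
$$
\mathcal G_1(\Gamma)=\sum_y\mathsf T_y\,\Gamma^{\otimes(k-1)}\,\mathsf T_y^\top,\qquad
\mathcal G_2(\Gamma)=\sum_y\mathsf T_y\,\big(I\otimes\Gamma^{\otimes(k-2)}\big)\,\mathsf T_y^\top .
$$

**Assumption 3.4 (Nondegeneracy).** For all $0\preceq\Gamma\preceq I$, we have $\|\mathcal G_1(\Gamma)\|\ge c\,\mathcal I(\Gamma)^{1-1/k}$.

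**Proposition 3.5.** Assumption 3.4 holds in both of the following cases.

(i) For every unit $e\in\mathbb R^r$, some $T_{y,k}[e,\dots,e]\in\mathbb R^r$ is nonzero. This covers every single-index link ($r=1$), sums of links of separate coordinates that each have exponent $k$, and generic tensors $T_{y,k}$.

(ii) We have $r=k$, each $p_y-\pi_y$ is odd in every coordinate, and $\sum_{y,\ell}(1+\eta)^\ell\|T_{y,\ell}\|_F^2<\infty$ for some $\eta>0$. This covers the *noisy parity* $y=\prod_a\operatorname{sign}(z_a+\sigma\xi_a)$, with $\sigma>0$ and independent Gaussian $\xi_a$, with or without random label flips.

In case (ii), and whenever $r=1$, the matrix $\mathcal G_2(\Gamma)$ is invertible if $\mathcal I(\Gamma)>0$.

**Theorem 3.6 (The value of an arbitrary teacher).** Suppose Assumptions 3.1 and 3.4 hold and $k\ge3$. Let $q$ be any teacher with gain at least $\Delta\ge d^{-k/2}$. With probability at least $0.9$, an algorithm using
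$$
\tilde O\big(d\,\Delta^{-(1-2/k)}\big)
$$
examples outputs a subspace of dimension $O(\log^3d)$ with gain at least $c$. Its time is $C(d/\Delta)^{O(1)}$, with an exponent independent of $k$.

Suppose also that $\mathcal G_2(\Gamma)$ is invertible whenever $\mathcal I(\Gamma)>0$. Then $\tilde O(d/\varepsilon)$ further examples yield, in polynomial time and with the same overall probability, a rank-$r$ projector $\hat\Pi$ with $\|\hat\Pi-UU^\top\|^2\le\varepsilon$.

In the second case, the best model on $\hat\Pi x$ approaches the Bayes risk as $\varepsilon\to0$, uniformly in $d$. Fitting that model is an $r$-dimensional regression problem.

Without nondegeneracy, we prove a weaker conclusion.

**Proposition 3.7.** Suppose only Assumption 3.1 holds, and the teacher has gain at least $\Delta$. Then $O(d/(\varepsilon\Delta))$ examples and polynomial time yield, with probability at least $0.9$, a unit vector within distance $\sqrt\varepsilon$ of the span of $U$.

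### 3.3 The exponent is optimal for low-degree estimators

Let $d\ge2r$, $b=\lfloor(d-r)/r\rfloor$, and
$$
U=\begin{pmatrix}mI_r\\ W\end{pmatrix}.
$$
The columns of $W$ have disjoint supports of size $b$, on which the entries are independent and uniform in $\{\pm\sqrt{(1-m^2)/b}\}$. Take the teacher $q=\mathbb E[p\mid x_1,\dots,x_r]$. It does not depend on $W$, and its gain is $\Delta\asymp\mathcal I(m^2I)\asymp m^{2k}$.

An estimator has *degree $D$* if it is a polynomial of total degree at most $D$ in the last $d-r$ coordinates of the contexts. Its coefficients may be any square-integrable functions of the tokens and the first $r$ coordinates. In particular, it may use the teacher's predictions on the examples without restriction.

**Theorem 3.8.** Suppose $p_y\ge p_{\min}>0$, $k\ge3$, $D\ge1$, and $d^{-1/4}\le m\le c/D$. If
$$
n\le d\,m^{-2(k-2)}D^{-2k}\asymp d\,\Delta^{-(1-2/k)}D^{-2k},
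$$
then every matrix-valued estimator $F$ of degree $D$ satisfies
$$
\mathbb E\langle F,UU^\top\rangle\le Cm^2\big(\mathbb E\|F\|_F^2\big)^{1/2}.
$$

The teacher's own subspace already has normalized correlation of order $m^2$. The projector from Theorem 3.6 has correlation $1/\mathrm{polylog}(d)$. For polynomially small $\Delta$ and polylogarithmic $D$, the two thresholds therefore agree up to logarithms. As usual, a low-degree bound is evidence of hardness rather than a proof for all efficient algorithms.

**Remark 3.9 (Soft labels on the corpus can be insufficient).** By the theorem of Hobby and Rice (1965), some $\varsigma:\mathbb R\to\{\pm1\}$ with at most $k$ sign changes is Gaussian-orthogonal to all polynomials of degree below $k$. Testing it against the polynomial that vanishes at its sign changes shows that there are exactly $k$ of them, and that its $k$-th Hermite coefficient is nonzero.

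Take $p_\pm=1/2\pm\varsigma/4$ and the perfect teacher $q=p$. The pair consisting of the token and its soft label still has generative exponent $k$. Hence the low-degree barrier at $d^{k/2}$ (Damian et al., 2024) still applies if the teacher is evaluated only on corpus contexts.

## 4 The method: Compress the teacher, then drop it

**Stage 1: Compression.** Let $g$ be a normalized score derived from the teacher. We add Gaussian noise to its input on a doubling schedule, while protecting a growing subspace $E$.

Suppose the current score is $f$, and we are about to apply $e^{-sN_E}$. Define
$$
\psi=\int_0^se^{-tN_E}f\,dt,\qquad
\Phi_y(x)=x\,\nabla\psi_y(x)^\top-\nabla^2\psi_y(x),\qquad
A=\mathbb E_{(x,y)}\Phi_y(x).\tag{1}
$$
The loss in mean score caused by this step is exactly $\operatorname{tr}(\Pi_{E^\perp}A)$. Moreover, $A$ has rank at most $r$, whatever the teacher is.

Estimating all of $A$ would cost a factor of $d$. But a trace involves only diagonal blocks, and we choose the blocks from the teacher's gradient outer product. A block of large dimension must have small gradients, and these two effects cancel in the estimation error.

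**Algorithm 1: Teacher compression.** Parameters are specified in Appendix A.2.

1. Set $f=e^{-\tau N}g$ and $E=\{0\}$.
2. For $s=\tau,2\tau,\dots,2^{i_*-1}\tau$, run the following phase.
   - **(a)** Let $\Omega$ be the compression of $s\sum_y\mathbb E_x\nabla f_y\nabla f_y^\top$ to $E^\perp$. Using only teacher queries, compute $\hat\Omega$ on $E^\perp$ with $\Omega\preceq\hat\Omega\preceq\Omega+I/d$.
   - **(b)** Put $\lambda_j=2^{1-j}$. For $0\le j<J$, let $W_j$ be the eigenspace of $\hat\Omega$ for eigenvalues in $(\lambda_j^2/4,\lambda_j^2]$. Let $W_J$ be the rest of $E^\perp$.
   - **(c)** Let $P_j$ project onto $W_j\cap E^\perp$. From $n_0$ fresh examples, compute estimates $\hat A_j$ of $P_jAP_j$ for $j<J$. If some $\|\hat A_j\|>4\zeta_j$, add its top left singular vector to $E$ and repeat (c), updating $A$ and the $P_j$.
   - **(d)** Set $f\leftarrow e^{-sN_E}f$.
3. Output $E$ and $\bar g=\mathbb E[f\mid\Pi_Ex]$.

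**Stage 2: Training without the teacher.** For Theorem 3.6, we repeatedly contract the empirical $k$-th Hermite moment with $E$ and add one new direction to $E$. Each round at least doubles $\mathcal I$, until $\mathcal I$ reaches a constant (Appendix B.1).

For a single hidden feature, SGD can take over instead. Consider a student with logits
$$
\log\pi+\gamma\sum_{j=1}^{w_*}a_j\tanh(w_j^\top x+b_j),\qquad 0<\gamma w_*\le d^{-k}.
$$
Independently draw $a_j$ uniformly from the unit sphere of $\mathbb R^V$, $b_j\sim\mathcal N(0,1)$, and $w_j$ uniformly from the unit sphere of $E$. Train only the $w_j$, by online SGD on the cross-entropy over the unit sphere of $\mathbb R^d$.

**Corollary 4.1.** Suppose Assumption 3.1 holds, $r=1$, $k\ge3$, and the teacher has gain at least $\Delta\ge d^{-k/2}$. Take $E$ from Theorem 3.2(b). For large $d$ and a suitable step size, each neuron has probability at least $c$ of reaching $|U^\top w_j|\ge c$ within $\tilde O(d\,\Delta^{-(1-2/k)})$ steps.

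From a uniformly random start, single-neuron online SGD needs about $d^{k-1}$ steps (Ben Arous et al., 2021).

## 5 Related work

**Learning from weaker models.** The bounds of Rawat et al. (2024) extend the variance-reduction view of Menon et al. (2021). Xie et al. (2026) study the benefits of distillation in generalized linear models. Medvedev et al. (2025) and Wu et al. (2026) prove weak-to-strong gains for random features. Panigrahi et al. (2025), Awano and Suzuki (2026), and Yao et al. (2026) study feature learning from teachers of specified forms. Our upper bounds need only the teacher's loss, at the price of query access.

**Hidden features and side information.** Damian et al. (2024; 2025) establish the $d^{k/2}$ threshold without a teacher. Montanari and Richard (2014) show that a correlated vector helps in tensor PCA, and Yu and Xi (2020) prove a related result for tensor completion. Our second stage is a subspace version of warm-started tensor power iteration. Corollary 4.1 uses the drift argument of Ben Arous et al. (2021). The new step is extracting a warm start of the right strength from an arbitrary predictor.

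**Learning with queries.** Goldreich and Levin (1989) recover a parity from any predictor correlated with it. The closest Gaussian results are those of De et al. (2021) and Diakonikolas et al. (2023), and we take the use of smoothed gradient outer products from this work. The blockwise use of labeled examples and the progressive smoothing give our polylogarithmic dimension.

**Proof techniques.** Lemma A.1 is a truncation estimator in the spirit of Minsker (2018). Theorem 3.8 adapts the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025).

## 6 Conclusion

In noise-stable Gaussian multi-index models, a constant fraction of any teacher's gain can be moved into polylogarithmically many features. The number of examples needed is independent of the context dimension. For nondegenerate links, this gives the rate $d\,\Delta^{-(1-2/k)}$, which our low-degree bound matches when token probabilities are bounded below. A small model consulted only at the start of training thus suffices to attain that rate.

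We have not determined the sharp rate for degenerate links or optimized the number of teacher queries. Extending the compression theorem to dependent, discrete contexts also remains open.

## References

- Awano, R. and Suzuki, T. (2026). The mechanism of weak-to-strong generalization: Feature elicitation from latent knowledge. arXiv:2605.12908.
- Ben Arous, G., Gheissari, R. and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- De, A., Mossel, E. and Neeman, J. (2021). Robust testing of low-dimensional functions. *STOC*.
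- Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2023). Agnostically learning multi-index models with queries. arXiv:2312.16616.
- Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
- Hobby, C. and Rice, J. (1965). A moment problem in $L_1$ approximation. *Proc. AMS*.
- Leonov, V. and Shiryaev, A. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.*
- Marcus, M. (1963). The permanent analogue of the Hadamard determinant theorem. *Bull. AMS*.
- Medvedev, M., Lyu, K., Yu, D., Arora, S., Li, Z. and Srebro, N. (2025). Weak-to-strong generalization even in random feature networks, provably. arXiv:2503.02877.
- Menon, A. K., Rawat, A. S., Reddi, S., Kim, S. and Kumar, S. (2021). A statistical perspective on distillation. *ICML*.
- Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*
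- Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. arXiv:1411.1076.
- Panigrahi, A., Liu, B., Malladi, S., Risteski, A. and Goel, S. (2025). Progressive distillation induces an implicit curriculum. *ICLR*.
- Rawat, A. S. et al. (2024). A little help goes a long way: Efficient LLM training by leveraging small LMs. arXiv:2410.18779.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wu, D., Chen, L., Misiakiewicz, T. and Mondelli, M. (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- Xie, A., Schmidt, L. and Duchi, J. (2026). Two mathematical models of knowledge distillation. arXiv:2611.17230.
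- Yao, W. et al. (2026). On the blessing of pre-training in weak-to-strong generalization. arXiv:2605.05710.
- Yu, C. L. and Xi, X. (2020). Tensor completion with nearly linear samples given weak side information. arXiv:2007.00736.

# Appendix

## A Proof of Theorem 3.2

In Sections A.1 and A.2, constants are absolute. The score $g$ satisfies $|g_y|\le G$, with $G\ge1$, and $\sum_y\operatorname{Var}(g_y)\le1$.

### A.1 Two lemmas

**Lemma A.1.** Let $X_1,\dots,X_n$ be independent copies of a random $D\times D$ matrix $X$ with $\mathbb E\langle X,Z\rangle^2\le\lambda^2\|Z\|_F^2$ for all $Z$. Put $L=\log(2D/\delta)$ and $\rho=\lambda\sqrt{Dn/L}$. With probability at least $1-\delta$,
$$
\Big\|\frac1n\sum_iX_i\mathbf 1\{\|X_i\|_F\le\rho\}-\mathbb EX\Big\|\le C\lambda\sqrt{DL/n}.
$$

*Proof.* The hypothesis gives $\mathbb E\|X\|_F^2\le\lambda^2D^2$. It also gives $\mathbb EXX^\top\preceq\lambda^2DI$ and $\mathbb EX^\top X\preceq\lambda^2DI$.

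For unit vectors $a,b$, Cauchy–Schwarz and Markov's inequality bound the truncation bias:
$$
\big|\mathbb E\,a^\top Xb\,\mathbf 1\{\|X\|_F>\rho\}\big|\le\lambda\cdot\lambda D/\rho=\lambda\sqrt{DL/n}.
$$
The centered truncated summands have norm at most $2\rho$ and matrix variance at most $\lambda^2D$. The matrix Bernstein inequality (Tropp, 2012) bounds their average by $C(\lambda\sqrt{DL/n}+\rho L/n)$, which has the required order. ∎

Throughout Algorithm 1, $f=O_Bg$ for some $B\preceq e^{-\tau}I$. At the start of the phase with parameter $s$, the total smoothing time on $E^\perp$ is $s$. Thus $f=e^{-sN_E}f^\circ$ at that moment, where $\sum_y\operatorname{Var}(f^\circ_y)\le1$.

**Lemma A.2.** In each phase, $\operatorname{tr}\Omega\le1$. At every execution of step (c), the objects in (1) satisfy:

1. $\langle p,f-e^{-sN_E}f\rangle=\operatorname{tr}(\Pi_{E^\perp}A)$;
2. $A=UU^\top A$ and $\|A\|\le s/\tau$;
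3. $\mathbb E_{(x,y)}\langle\Phi_y(x),Z\rangle^2\le\operatorname{tr}(Z\Omega Z^\top)$ whenever $Z=\Pi_{E^\perp}Z\Pi_{E^\perp}$.

*Proof.* At the start of the phase, $\operatorname{tr}\Omega=s\langle f,N_Ef\rangle\le1$, because $s\ell e^{-2s\ell}\le1$ for all $\ell$.

Let $\partial_a^*=a^\top x-\partial_a$ be the Gaussian adjoint of $\partial_a$. Then $a^\top\Phi b=\partial_a^*\partial_b\psi$. Summing over an orthonormal basis of $E^\perp$ gives
$$
\operatorname{tr}(\Pi_{E^\perp}\Phi)=N_E\psi=f-e^{-sN_E}f.
$$
This proves part 1.

If $U^\top a=0$, then $p$ is constant along $a$. Integrating in that coordinate gives $a^\top A=0$. For unit $a,b$, the operator $\partial_a^*\partial_b$ preserves the Hermite space of degree $\ell$ and has norm at most $\ell$ on it. Hence
$$
|a^\top Ab|\le\|N\psi\|_2\le s\|Ne^{-\tau N}g\|_2\le s/\tau .
$$
This proves part 2.

For part 3, note that $\langle\Phi_y,Z\rangle=\sum_a\partial_a^*v_a$, where $v=Z\nabla\psi_y$ takes values in $E^\perp$. Gaussian integration by parts gives
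$$
\mathbb E_x\Big(\sum_a\partial_a^*v_a\Big)^2=\mathbb E_x\|v\|^2+\sum_{a,b}\mathbb E_x\,\partial_av_b\,\partial_bv_a\le\mathbb E_x\,v^\top(1+N_E)v .
$$
Differentiation in $E^\perp$ lowers the degree by one. Therefore $v=\mu(1+N_E)Z\nabla f_y$, where $\mu(\ell)=(1-e^{-s\ell})/\ell$. Since $\ell\mu(\ell)^2\le s$, the last display is at most $s\,\mathbb E_x\|Z\nabla f_y\|^2$. Sum over $y$ and use $p_y\le1$. ∎

### A.2 Analysis of Algorithm 1

**Proposition A.3.** Let $\varepsilon,\delta\le1/2$ and $\Lambda=\log(2rL_0/(\varepsilon\delta))$. Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 uses $O(r^3\Lambda^7/\varepsilon^2)$ examples and returns $\bar g=O_Bg$ such that
$$
\operatorname{range}B=E,\qquad\dim E=O(r\Lambda^3),\qquad|\langle p,g-\bar g\rangle|\le\varepsilon .
$$
Its time is $(dVGL_0/(\varepsilon\delta))^{O(1)}$.

*Proof.* **Parameters.** Set $\tau=(\varepsilon/(4L_0))^4$. Let $i_*$ be the least integer with $2^{i_*}\tau\ge\log(4/\varepsilon)$. Let $J$ be the least integer with $\lambda_J\le\varepsilon/(4ri_*)$. Both are $O(\Lambda)$.

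Write $D_j=\dim W_j$, and ignore empty blocks. Since $\operatorname{tr}\hat\Omega\le2$,
$$
\sum_{j<J}\lambda_j^2D_j\le8 .\tag{2}
$$
In particular, $\log D_j=O(\Lambda)$ for $j<J$. Choose a large constant $C_1$, then a larger constant $C_2$, and put
$$
\zeta_j=C_1\lambda_j\sqrt{D_j\Lambda/n_0},\qquad n_0=\lceil C_2r^2i_*^2J\Lambda/\varepsilon^2\rceil .
$$

**Implementation with queries.** Suppose $B\preceq e^{-\tau}I$. Put $K=B(I-B^2)^{-1/2}$ and $x'=Bx+(I-B^2)^{1/2}\xi$. Differentiating the Gaussian density gives
$$
\nabla O_Bg_y(x)=\mathbb E_\xi\,g_y(x')K\xi,\qquad
\nabla^2O_Bg_y(x)=\mathbb E_\xi\,g_y(x')K(\xi\xi^\top-I)K ,
$$
and $\|K\|\le\tau^{-1/2}$. These formulas provide unbiased estimators of $\Omega$ and $\Phi_y(x)$ with polynomially bounded second moments. For $\Omega$, use two independent copies of $\xi$. For $\Phi$, also sample the time $t$ in (1).

Polynomially many queries therefore estimate $\Omega$ within $1/(2d)$ in all phases, with probability at least $1-\delta/2$. Symmetrizing and adding $I/(2d)$ gives $\hat\Omega$. They also give a conditionally unbiased $\hat\Phi$ with $\mathbb E\|\hat\Phi-\Phi\|_F^2\le\lambda_J^2$.

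By Lemma A.2(3), $P_j\hat\Phi P_j$ satisfies the hypothesis of Lemma A.1 on $W_j$, with $\lambda^2=2\lambda_j^2$. Let $\hat A_j$ be its truncated mean. Each batch is fresh, so a union bound shows that
$$
\|\hat A_j-P_jAP_j\|\le\zeta_j\tag{3}
$$
holds for all $j<J$ in the first $Cr\Lambda^3$ executions of (c), with probability at least $1-\delta/2$. We work on these events.

**Number of added directions.** Fix a phase and a block $j$. Put
$$
\tilde U=P_jU,\qquad\omega=\zeta_j\tau/s,\qquad\Sigma=\tilde U^\top\tilde U+\omega^2I_r .
$$
Suppose step (c) adds a vector $a$ from this block, where $\hat A_jb=\sigma a$, $\|b\|=1$ and $\sigma>4\zeta_j$.

Let $\theta=U^\top AP_jb$. Lemma A.2(2) gives $\tilde U\theta=P_jAP_jb$ and $\omega\|\theta\|\le\zeta_j$. By Cauchy–Schwarz and (3),
$$
a^\top\tilde U\Sigma^{-1}\tilde U^\top a\ge\frac{(a^\top\tilde U\theta)^2}{\theta^\top\Sigma\theta}\ge\frac{(\sigma-\zeta_j)^2}{(\sigma+\zeta_j)^2+\zeta_j^2}\ge\frac9{26}>\frac13 .
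$$
Adding $a$ replaces $\Sigma$ by $\Sigma-\tilde U^\top aa^\top\tilde U$. It therefore multiplies $\det\Sigma$ by at most $2/3$, and it leaves the other blocks unchanged.

The determinant always lies between $\omega^{2r}$ and $(1+\omega^2)^r$. So each block receives $O(r\log(1+\omega^{-2}))=O(r\Lambda)$ vectors per phase. Summing over blocks and phases gives $\dim E=O(r\Lambda^3)$ and $O(r\Lambda^3)$ batches. This proves the bound on examples.

**Change in mean score.** When step (c) stops, $\|P_jAP_j\|\le5\zeta_j$ for $j<J$. Lemma A.2(3) also gives $\|P_JAP_J\|\le\lambda_J$. All these matrices have rank at most $r$, and $\sum_jP_j=\Pi_{E^\perp}$. By Lemma A.2(1) and (2),
$$
|\langle p,f-e^{-sN_E}f\rangle|\le r\Big(5\sum_{j<J}\zeta_j+\lambda_J\Big)\le5C_1r\sqrt{\frac{8J\Lambda}{n_0}}+r\lambda_J\le\frac{\varepsilon}{2i_*}.
$$
Thus all phases together change the mean score by at most $\varepsilon/2$.

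The initial smoothing changes it by at most $\varepsilon/4$, by Assumption 3.1. At the end, the smoothing time on $E^\perp$ is at least $\log(4/\varepsilon)$, so $\|f-\bar g\|_2\le\varepsilon/4$. Adding the three errors completes the proof. ∎

### A.3 Completing the proof of Theorem 3.2

**Part (a).** Apply Proposition A.3 to $g=(\log q)/(M\sqrt V)$ with accuracy $\varepsilon/(M\sqrt V)$. Jensen's inequality gives $\sum_y\exp(O_B\log q_y)\le1$. Therefore
$$
R\big(\operatorname{softmax}(O_B\log q)\big)\le-\langle p,O_B\log q\rangle\le R(q)+\varepsilon .
$$

**Part (b).** Put $h_y=\sqrt{q_y/\pi_y}-1$ and $\sigma^2=\sum_y\pi_y\mathbb E_xh_y^2$. Since $\sum_y\pi_y(1+h_y)^2=1$, we have $\langle\pi,h\rangle=-\sigma^2/2$. Since $\log(q_y/\pi_y)\le2h_y$, we have $\langle p,h\rangle\ge\Delta/2$. Hence
$$
\langle p-\pi,h\rangle\ge(\Delta+\sigma^2)/2\ge\sigma\sqrt\Delta .
$$

Also, $\sum_y\operatorname{Var}(h_y)\le\sigma^2/\pi_{\min}$, so Cauchy–Schwarz gives $\sigma\ge\Delta\sqrt{\pi_{\min}}/2$. Polynomially many queries thus yield $\hat\sigma\in[\sigma,2\sigma]$ with probability at least $0.995$. The score $g=\sqrt{\pi_{\min}}\,h/\hat\sigma$ satisfies
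$$
\sum_y\operatorname{Var}(g_y)\le1,\qquad|g_y|\le C/\Delta,\qquad\langle p-\pi,g\rangle\ge\tfrac12\sqrt{\pi_{\min}\Delta}.\tag{4}
$$

Apply Proposition A.3 with $\varepsilon=\frac14\sqrt{\pi_{\min}\Delta}$ and $\delta=0.005$. Smoothing preserves Gaussian means and does not increase variance. Since $\bar g$ depends only on $\Pi_Ex$,
$$
\tfrac14\sqrt{\pi_{\min}\Delta}\le\langle p-\pi,\bar g\rangle\le\mathcal I(U^\top\Pi_EU)^{1/2}.\qquad∎
$$

## B Deferred proofs for the second stage

### B.1 Proof of Theorem 3.6

Start from the subspace of Theorem 3.2(b), for which $\mathcal I\ge c\Delta$. We run $O(\log d)$ rounds, each adding one vector. The dimension $D$ of $E$ thus remains $O(\log^3d)$.

**One round.** Let $e_1,\dots,e_D$ be an orthonormal basis of $E$, and let $\Gamma=U^\top\Pi_EU$. For an example $(x,y)$, form the matrix $X$ with $K=VD^{k-1}$ columns
$$
\mathbf 1\{y=y'\}\,H_k(x)[e_{i_1},\dots,e_{i_{k-1}}]\in\mathbb R^d .
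$$
Each column can be computed in time $O(d)$, because $H_k(x)$ is a linear combination of a bounded number of tensor products of $x$ and $I$. With $A=\mathbb EX$,
$$
AA^\top=U\mathcal G_1(\Gamma)U^\top,\qquad\mathbb E\langle X,Z\rangle^2\le\|Z\|_F^2 .\tag{5}
$$

Let $\hat A$ and $\hat A'$ be means over two fresh batches of size $n_1$. Let $Q$ project onto the column span of $\hat A$. Add the top left singular vector $w$ of $Q\hat A'$ to $E$.

To analyze this, write $\mu=\|\mathcal G_1(\Gamma)\|$, and choose unit vectors with $Ab=\sqrt\mu\,a$. Set $\nu=\delta n_1$. By (5) and Markov's inequality, with probability at least $1-3\delta$,
$$
|a^\top(\hat A-A)b|\le\nu^{-1/2},\qquad
\|(\hat A-A)b\|\le\sqrt{d/\nu},\qquad
\|Q(\hat A'-A)\|_F\le K/\sqrt\nu .
$$
Suppose $\mu\nu\ge256K^2\sqrt d$. Then
$$
\|QA\|\ge\frac{\langle\hat Ab,Ab\rangle}{\|\hat Ab\|}\ge\frac{\mu/2}{\sqrt\mu+\sqrt{d/\nu}}\ge\frac14\min\Big\{\sqrt\mu,\ \mu\sqrt{\nu/d}\Big\},
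$$
and consequently
$$
\|A^\top w\|\ge\|QA\|-\frac{2K}{\sqrt\nu}\ge\frac18\min\Big\{\sqrt\mu,\ \mu\sqrt{\nu/d}\Big\}.
$$

Let $v=U^\top w$. The new overlap matrix satisfies both $\Gamma'\succeq\Gamma$ and $\Gamma'\succeq vv^\top$. So $\Gamma'^{\otimes k}\succeq vv^\top\otimes\Gamma^{\otimes(k-1)}$, which gives
$$
\mathcal I(\Gamma')\ge v^\top\mathcal G_1(\Gamma)v=\|A^\top w\|^2\ge\frac1{64}\min\{\mu,\ \mu^2\nu/d\}.\tag{6}
$$

**Iteration.** Take $\delta=c/\log d$ and $\nu=L\,d\,\Delta^{-(1-2/k)}$. Here $L$ is a large constant times the largest possible value of $K^2$, so $L$ is polylogarithmic.

Assumption 3.4 and $\Delta\ge d^{-k/2}$ give $\mu\nu\ge cLd\,\Delta^{1/k}\ge cL\sqrt d$, as required above. Since $\mathcal I(\Gamma)\ge c\Delta$, inequality (6) becomes
$$
\mathcal I(\Gamma')\ge c\min\big\{\mathcal I(\Gamma)^{1-1/k},\ L\,\mathcal I(\Gamma)\big\}.
$$
Thus $\mathcal I$ at least doubles in every round until it exceeds a constant $c_*>0$, and it never decreases. A union bound over the rounds proves the first claim, with failure probability at most $0.05$.

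**Recovering all features.** The set $\{0\preceq\Gamma\preceq I:\mathcal I(\Gamma)\ge c_*\}$ is compact. Under the additional hypothesis, $\mathcal G_2(\Gamma)\succeq cI$ on this set.

Consider the polylogarithmically many $d\times d$ matrices
$$
A_{y',i}=\mathbb E\,\mathbf 1\{y=y'\}H_k(x)[e_{i_1},\dots,e_{i_{k-2}}].
$$
They have norm at most one, and $\sum_{y',i}A_{y',i}A_{y',i}^\top=U\mathcal G_2(\Gamma)U^\top$. With probability at least $0.99$, Lemma A.1 estimates each within $C\sqrt{d\log d/n}$. So $\tilde O(d/\varepsilon)$ examples estimate the sum within $c\sqrt\varepsilon$. By the Davis–Kahan theorem, the top $r$ eigenvectors of the estimate give $\hat\Pi$. ∎

### B.2 Proof of Proposition 3.5

**Case (i).** Let $e$ be a top eigenvector of $\Gamma$. Then $\Gamma\succeq\|\Gamma\|ee^\top$. By compactness of the sphere,
$$
\operatorname{tr}\mathcal G_1(\Gamma)\ge\|\Gamma\|^{k-1}\sum_y\|T_{y,k}[e,\dots,e]\|^2\ge c\|\Gamma\|^{k-1}.
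$$
Now use $\mathcal I(\Gamma)\le\|\Gamma\|^k$. The hypothesis is immediate for single-index links and for the stated sums. A tensor that violates it has zero discriminant, so it holds generically.

**Case (ii).** Split the coordinates into $S=\{a:\Gamma_{aa}\le\eta/k\}$ and its complement. Positive semidefiniteness gives
$$
\Gamma\preceq(1+1/\eta)\Gamma_{SS}\oplus(1+\eta)\Gamma_{S^cS^c}\preceq(1+\eta)\operatorname{diag}\big(\min\{1,k\Gamma_{aa}/\eta\}\big).
$$
By oddness, every Hermite monomial of $p-\pi$ has positive degree in every coordinate. The summability assumption therefore yields $\mathcal I(\Gamma)\le C\prod_a\Gamma_{aa}$.

Each $T_{y,k}$ is a multiple of $\operatorname{Sym}(e_1\otimes\cdots\otimes e_k)$. Hence $\mathcal G_1(\Gamma)_{aa}$ is a positive multiple of the permanent of $\Gamma$ with row and column $a$ removed. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries (Marcus, 1963). Choosing $a$ to minimize $\Gamma_{aa}$ gives
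$$
\|\mathcal G_1(\Gamma)\|\ge c\Big(\prod_b\Gamma_{bb}\Big)^{1-1/k}\ge c\,\mathcal I(\Gamma)^{1-1/k}.
$$

**Invertibility.** The case $r=1$ is immediate. In case (ii), $\mathcal I(\Gamma)>0$ forces every $\Gamma_{aa}>0$. So $\Gamma\succeq vv^\top$ for some $v$ with no zero coordinate. For a nonzero $T_{y,k}$, contraction with $k-2$ copies of $v$ gives a nonzero multiple of
$$
\operatorname{diag}(v)^{-1}(\mathbf 1\mathbf 1^\top-I)\operatorname{diag}(v)^{-1}.
$$
This matrix is invertible, and $\mathcal G_2(\Gamma)$ dominates the square of the contraction. ∎

### B.3 Proof of Proposition 3.7

Take $g$ from (4). Put $\psi=\int_\tau^Se^{-tN}g\,dt$, with $\tau=c\Delta^2$ and $S=\log(C/\Delta)$. Define $\Phi$ and $A$ from $\psi$ as in (1). As in Lemma A.2, $A=UU^\top A$, and
$$
\operatorname{tr}A=\langle p,(e^{-\tau N}-e^{-SN})g\rangle\ge c\sqrt\Delta,\qquad
\mathbb E\|\Phi_y(x)\|_F^2\le d\,\|N\psi\|_2^2\le d .
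$$
Since $A$ has rank at most $r$, we get $\|A\|\ge c\sqrt\Delta$.

Implement $\Phi$ by queries as in Appendix A.2. With probability at least $0.95$, its empirical mean satisfies $\|\hat A-A\|\le C\sqrt{d/n}$. The top left singular vector $w$ of $\hat A$ obeys $\|(I-UU^\top)w\|\le\|\hat A-A\|/\|\hat A\|$. Taking $n=Cd/(\varepsilon\Delta)$ proves the claim. ∎

### B.4 Proof of Corollary 4.1

Write $u=U$, fix a neuron, and let $m_t=u^\top w_t$. Reflecting $u$ and the link if necessary, assume $m_0\ge0$.

Theorem 3.2(b) gives $\|\Pi_Eu\|^{2k}\ge c\Delta$. Hence, with constant probability,
$$
m_0\ge m_-:=c\,\Delta^{1/(2k)}\log^{-3/2}d .
$$
Let $\sigma_\ell(b)$ be the Hermite coefficients of $\tanh(\cdot+b)$. The function $\sigma_k$ is continuous and not identically zero, and $a$ is uniform on the sphere. So with constant probability we also have $\sigma_k(b)\sum_ya_yT_{y,k}\ge c$.

With step size $\eta/\gamma$, the update is $w\leftarrow(w+\eta v)/\|w+\eta v\|$, where
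$$
v=\big(a_y-a^\top\pi+O(d^{-k})\big)\tanh'(w^\top x+b)\,(I-ww^\top)x .
$$
Given the past, $u^\top v$ has variance at most $C$ and mean
$$
(1-m_t^2)\sum_{\ell\ge k}\ell\,\sigma_\ell(b)\Big(\sum_ya_yT_{y,\ell}\Big)m_t^{\ell-1}+O(d^{-k}).
$$
For a small constant $c_0$ and $m_t\in[m_-/2,c_0]$, this mean is at least $\kappa m_t$, where $\kappa=cm_-^{k-2}$.

Take $\eta=c\kappa/d$. With probability $1-o(1)$, all contexts used satisfy $\|x\|^2\le2d$. Then $\eta\|v\|\le m_t$, and normalization costs at most $C\eta^2d\,m_t\le\eta\kappa m_t/2$. Until $m_t$ leaves the interval,
$$
m_{t+1}\ge(1+\eta\kappa/2)m_t+\eta\,\xi_t ,
$$
where $\xi_t$ is a martingale difference with bounded variance.

The stopped martingale $\sum_t\eta(1+\eta\kappa/2)^{-t-1}\xi_t$ has variance $O(\eta/\kappa)=O(1/d)=o(m_-^2)$. By Kolmogorov's inequality, it stays above $-m_-/2$ with probability $1-o(1)$. Therefore $m_t\ge(1+\eta\kappa/2)^tm_-/2$ until $m_t$ exceeds $c_0$. This happens within
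$$
O(d\kappa^{-2}\log d)=\tilde O\big(d\,\Delta^{-(1-2/k)}\big)
$$
steps. ∎

## C Proof of Theorem 3.8

The blocks of $UU^\top$ are $m^2I$, $mW$, $mW^\top$ and $WW^\top$. The last is a linear function of $W^{\otimes2}$, of norm at most $\sqrt r$. So it suffices to prove, for $s\in\{1,2\}$ and every tensor-valued estimator $F$ of degree $D$, that
$$
\mathbb E\langle F,W^{\otimes s}\rangle\le Cm^s\big(\mathbb E\|F\|_F^2\big)^{1/2}.\tag{7}
$$

**Reduction to cumulants.** Let $P_0$ be the law under which $x$ is Gaussian and $y\sim\pi$ is independent of $x$. The likelihood ratio of example $i$ is
$$
L_i=p_{y_i}(U^\top x_i)/\pi_{y_i}\ge p_{\min}.
$$
For $S\subseteq[n]$, let $\kappa_S$ be the joint cumulant, over $W$, of $W^{\otimes s}$ and $(L_i)_{i\in S}$. It is a tensor-valued function of the examples in $S$. The moment–cumulant recursion states that
$$
\mathbb E_W\Big[W^{\otimes s}\prod_iL_i\Big]=\sum_S\kappa_S\,\mathbb E_W\prod_{i\notin S}L_i .
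$$

Write $x^\perp$ for the last $d-r$ coordinates. Let $\kappa_S^{\le D}$ be the Hermite projection of $\kappa_S$ onto total degree at most $D$ in $(x_i^\perp)_{i\in S}$. Integrating the recursion against $F$ under $P_0^n$ gives
$$
\mathbb E\langle F,W^{\otimes s}\rangle=\mathbb E\Big\langle F,\ \sum_S\frac{\kappa_S^{\le D}}{\prod_{i\in S}L_i}\Big\rangle ,
$$
where both expectations are under the true joint law.

The degree-zero part of $L_i$ in $x_i^\perp$ does not depend on $W$, so it contributes nothing to any cumulant. Hence $\kappa_S^{\le D}$ integrates to zero under $P_0$ in each example $i\in S$. The summands above are therefore orthogonal conditionally on $W$. By Cauchy–Schwarz,
$$
\big(\mathbb E\langle F,W^{\otimes s}\rangle\big)^2\le\mathbb E\|F\|_F^2\;\sum_Sp_{\min}^{-|S|}\,\|\kappa_S^{\le D}\|_{L^2(P_0^n)}^2 .\tag{8}
$$

**Expanding the likelihood.** For $j\ge1$, the degree-$j$ part of $L_i$ in $x_i^\perp$ has the form
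$$
(1-m^2)^{-j/2}\big\langle H_j(x_i^\perp),\,W^{\otimes j}\Theta_j\big\rangle .
$$
Here $\Theta_j\in(\mathbb R^r)^{\otimes j}$ depends only on the token and the first $r$ coordinates. The Hermite addition formula gives
$$
\mathbb E_{P_0}\|\Theta_j\|_F^2=\sum_y\sum_{\ell\ge\max(k,j)}\frac{\|T_{y,\ell}\|_F^2}{\pi_y}\binom\ell jm^{2(\ell-j)}(1-m^2)^j\le Cm^{2(k-j)_+}.
$$
For $j\ge k$, this uses that binomial probabilities are at most one. For $j<k$, it uses $m\le1/2$. Thus the degree-$j$ part is the image of $W^{\otimes j}$ under a fixed linear map into $L^2(P_0)$, of norm at most $C^jm^{(k-j)_+}$.

**Bounding the cumulants.** Fix degrees $j_i\ge1$ for $i\in S$, with $\sum_ij_i\le D$, and put $h=s+\sum_ij_i$. Consider the joint cumulant of $W^{\otimes s}$ and $(W^{\otimes j_i})_{i\in S}$. By the formula of Leonov and Shiryaev (1959), it is a sum over those partitions of the $h$ factors that connect all $|S|+1$ groups. Each partition contributes the tensor product of the cumulant tensors of its blocks.

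The cumulant tensor of $W$ of order $o$ vanishes for odd $o$. For even $o$ it is diagonal, because the entries of $W$ are independent. The $o$-th cumulant of a random sign is, in absolute value, a tangent number, and so is at most $(o-1)!$. The tensor therefore has Frobenius norm at most $(o-1)!\,(C/\sqrt d)^{o-1}$.

For a contributing partition, let $e=\sum_{\text{blocks}}(o-1)$. Connectivity gives $e\ge|S|$, and the absence of singletons gives $e\ge h/2$. Since $d^{-1/2}\le m^2\le1$,
$$
d^{-e/2}\le d^{-|S|/2}m^{2(e-|S|)}\le d^{-|S|/2}m^{h-2|S|}.
$$
The sum of $\prod(o-1)!$ over all partitions equals $h!$, which is at most $2(D+2)^{\sum_ij_i}$.

Combining these bounds and summing over the degrees,
$$
\|\kappa_S^{\le D}\|_{L^2(P_0^n)}\le Cm^s\Big(d^{-1/2}\sum_{j\ge1}(CD)^jm^{\max(j,k)-2}\Big)^{|S|}\le Cm^s\Big(\frac{CD^km^{k-2}}{\sqrt d}\Big)^{|S|}.
$$
The last step uses $m\le c/D$. Hence the sum in (8) is at most
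$$
Cm^{2s}\Big(1+\frac{CD^{2k}m^{2(k-2)}}{d}\Big)^n\le C'm^{2s},
$$
by the assumed bound on $n$. This proves (7). ∎
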